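# Periodic Secondary Safety Control for Systems with Sector Bounded Nonlinearities: Averaged Synthesis Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secondary controllers that keep a system with sector bounded nonlinearities in a prescribed ellipsoidal safe set under state-dependent attacks, using noise-free secured sensors and unconstrained secured inputs. Lin, Chong and Murguia showed that a time-invariant controller exists if two coupled matrix inequalities hold with common multipliers. We prove that these inequalities need only hold *on average* over finitely many modes whose quadratic forms agree on two fixed subspaces. The controller is then linear, periodic and of the same order as the system. Under a structural assumption on how the nonlinearities are actuated and sensed, the search for the sector multipliers becomes convex. For a fixed constant attack multiplier, one linear matrix inequality (LMI) problem is then necessary and sufficient for the existence of a periodic linear controller with a quadratic $\mathcal S$-procedure certificate. In a second-order example, two modes keep a fixed disc safe for every value $r\ge1$ of a sector parameter, whereas no linear time-invariant controller guarantees even boundedness for $r>4$.

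## 1 Introduction

An adversary who corrupts the signals of a networked control loop can drive the plant into a dangerous operating region. Set invariance [2] offers a defence that does not rely on detecting the adversary: one looks for a set of safe states that no admissible attack can force the system to leave.

Lin, Chong and Murguia [1] apply this idea to a plant with sector bounded nonlinearities and a given *primary controller*. They add a *secondary controller* that uses only secured sensors and actuators. Their main result [1, Theorem 1] provides a linear time-invariant (LTI) secondary controller when a control inequality and an estimation inequality are feasible with the same multipliers. Sharing the multipliers makes the problem non-convex. It is also restrictive, since control may require a small multiplier and estimation a large one.

In this paper, we keep the system, the attacks, the safe set and the measurements of [1], and let the secondary controller vary periodically. It can then serve the two inequalities at different times.

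Our contributions are the following.

1. We show that the two inequalities need only hold on average over finitely many modes, subject to a linear matching condition (Theorem 1). No assumption is added to those of [1], and the case of one mode contains its synthesis conditions. The averaged conditions are also necessary for uniformly bounded, uniformly strict certificates of arbitrarily small period.
2. Under the structural Assumption 3, and for a fixed constant attack multiplier, we reduce the existence of a certified periodic controller exactly to one LMI problem (Theorem 2). The safe set is not enlarged, and there may be any number of nonlinear blocks. For one block, the LMIs are also necessary for nonlinear controllers satisfying the corresponding quadratic dissipation inequality.
3. We give an example in which the improvement is unbounded, both over [1] and over all LTI controllers. In a variant of it, Theorem 2 approaches the smallest safe set achievable by any causal controller.

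These results relate to earlier work as follows.

1. He and Tanaka [3] design LTI safety controllers for several uncertainty blocks, with multipliers that are fixed beforehand or tuned iteratively. The recent work [4] treats verification under attacks. Dogadin and Peregudin [12] optimize periodic invariant ellipsoids for linear periodic plants without sector uncertainty.
2. The convex constraint in Theorem 2 has the form found by Packard [5] and by Apkarian and Gahinet [6] for gain scheduling, where the controller measures the uncertain gain. Our controller knows only the sector.
3. Nonlinear controllers do not improve absolute stabilizability under integral quadratic constraints [7], and periodic $D$-scalings do not improve the analysis of continuous-time LTI loops [8]. Our improvement is consistent with both facts, because it uses pointwise constraints and varies the controller together with the multipliers.
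4. Periodic control is known to improve gain margins [9]. It has been used with alternating estimation and control phases [10] and against time-varying gains [11]. The idea of alternating comes from this literature. To our knowledge, the averaged conditions and their exact convex form for a prescribed safe set are new.

Section 2 formulates the problem, and Section 3 contains the main results. Section 4 works out the example, and Section 5 concludes.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\mathrm{He}(M)=M+M^\top$, and $\mathcal E(P)=\{x: x^\top Px\le1\}$. Stacked vectors are written $(x,y)$. The symbols $\succ$ and $\succeq$ denote the definite and semidefinite orders. Matrix inequalities of size zero are void.

## 2 Problem formulation

### 2.1 System description

The plant and the primary controller together form the system

$$\dot x=\hat Ax+\sum_{j=1}^mG_j\phi_j(H_jx)+\mathcal B_1a+Bu_s,\qquad y_s=Cx. \tag{1}$$

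Here $x\in\mathbb R^n$ collects their states, $a$ collects the sensor and actuator attacks, and $u_s,y_s$ are the secured input and output. The setting of [1] is $m=1$, with $x,B,C$ called $\zeta_1,\hat B,\hat C$.

**Assumption 1.** For each $j$ there are matrices $S_{1j},S_{2j}$ and $\mathcal V_j\succ0$ such that, for all $x$,
$$(\phi_j(H_jx)-S_{1j}H_jx)^\top\mathcal V_j(\phi_j(H_jx)-S_{2j}H_jx)\le0 .$$

The secondary controller is

$$\begin{bmatrix}\dot x_2\\u_s\end{bmatrix}=K(t)\begin{bmatrix}x_2\\y_s\end{bmatrix}, \tag{2}$$

where $K$ is continuous and $T$-periodic. Its order is the dimension of $x_2$.

### 2.2 Safe sets and attack signals

The safe set is $\mathcal E(\Xi)\subseteq\mathbb R^n$, with $\Xi\succeq0$ given.

**Assumption 2.** At all times $x^\top Q_1x+2x^\top Q_2a+a^\top Q_3a\le1$, where $Q_3\succ0$ and $\mathcal Q:=Q_2Q_3^{-1}Q_2^\top-Q_1\succeq0$.

We complete the squares in both assumptions by setting

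$$\begin{aligned}
w_0&=Q_3^{1/2}(a+Q_3^{-1}Q_2^\top x),&E_0&=\mathcal B_1Q_3^{-1/2},&Z_0&=\mathcal Q^{1/2},\\
w_j&=\mathcal V_j^{1/2}\big(\phi_j-\tfrac12(S_{1j}+S_{2j})H_jx\big),&E_j&=G_j\mathcal V_j^{-1/2},&Z_j&=\tfrac12\mathcal V_j^{1/2}(S_{2j}-S_{1j})H_j,
\end{aligned}$$

and $A=\hat A-\mathcal B_1Q_3^{-1}Q_2^\top+\frac12\sum_{j\ge1}G_j(S_{1j}+S_{2j})H_j$. The model becomes

$$\dot x=Ax+\sum_{j=0}^mE_jw_j+Bu_s,\qquad |w_0|^2\le1+|Z_0x|^2,\qquad |w_j|\le|Z_jx|\quad(j\ge1). \tag{3}$$

The admissible velocities depend on $E_j,Z_j$ only through $E_jE_j^\top$ and $Z_j^\top Z_j$, so other factors of these products may be used.

With $\zeta=(x,x_2)$, the closed loop is

$$\dot\zeta=(\tilde A+\tilde BK\tilde C)\zeta+\sum_{j=0}^m\tilde E_jw_j, \tag{4}$$

where
$$\tilde A=\begin{bmatrix}A&0\\0&0\end{bmatrix},\quad\tilde B=\begin{bmatrix}0&B\\I&0\end{bmatrix},\quad\tilde C=\begin{bmatrix}0&I\\C&0\end{bmatrix},\quad\tilde E_j=\begin{bmatrix}E_j\\0\end{bmatrix},\quad\tilde Z_j=\begin{bmatrix}Z_j&0\end{bmatrix}.$$

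**Definition 1.** A periodic ellipsoid $\mathcal E(P(t))$ is *robustly positively invariant* (RPI) if every solution of (4) that obeys the bounds in (3) and has $\zeta(t_0)\in\mathcal E(P(t_0))$ satisfies $\zeta(t)\in\mathcal E(P(t))$ for all $t\ge t_0$.

We address two problems.

(I) Given $K$, verify that there is an RPI ellipsoid on which $x\in\mathcal E(\Xi)$ at all times.

(II) Find a controller (2) with this property.

## 3 Main results for safety verification and secondary controller synthesis

We first collect four standard tools.

**Lemma 1.**

(a) Let $M(t)$ be symmetric, continuous and periodic, and let $D\succeq0$. If every $M(t)$ is positive definite on $\ker D$, then, for all large $\rho$, $M(t)+\rho D\succ0$ for all $t$.

(b) The inequality $\Psi+\mathrm{He}(F^\top\Theta G)\prec0$ has a solution $\Theta$ if and only if the symmetric matrix $\Psi$ is negative definite on $\ker F$ and on $\ker G$.

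(c) Let $f,g$ be quadratic forms with $f(\xi)<0$ whenever $\xi\ne0$ and $g(\xi)\ge0$. Then $f+\lambda g$ is negative definite for some $\lambda>0$.

(d) A strict LMI with continuous $T$-periodic coefficients that is feasible at each $t$ has a smooth $T$-periodic solution.

Part (a) is Finsler's lemma [13] combined with compactness. Part (b) is the projection lemma [14, Lemma 3.1]. Part (c) is the strict $\mathcal S$-lemma [13, Section 2.6.3]; when $g$ is nowhere positive it follows from (a). For (d), a solution at one time remains valid nearby, and finitely many such solutions can be combined by a partition of unity.

### 3.1 Safety verification

A *multiplier* is a vector $\lambda=(\lambda_0,\dots,\lambda_m)$ with positive entries. We call $\lambda_0$ the attack multiplier. Define

$$\Omega=\dot P+\mathrm{He}(P\tilde A)+\lambda_0P+\sum_{j=0}^m\big(\lambda_j^{-1}P\tilde E_j\tilde E_j^\top P+\lambda_j\tilde Z_j^\top\tilde Z_j\big).$$

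A *certificate* for (2) consists of a $C^1$ matrix $P(t)\succ0$ and a continuous multiplier $\lambda(t)$, both $T$-periodic, such that for all $t$

$$\Omega+\mathrm{He}(P\tilde BK\tilde C)\prec0,\qquad P\succeq\mathrm{diag}(\Xi,0). \tag{5}$$

This is the periodic version of the $\mathcal S$-procedure condition used in [1].

**Proposition 1.** Let Assumptions 1 and 2 hold. If $(P,\lambda)$ is a certificate, then $\mathcal E(P(t))$ is RPI, and $x\in\mathcal E(\Xi)$ on it.

**Proof.** Let $V=\zeta^\top P\zeta$. We have $2\zeta^\top P\tilde E_jw_j\le\lambda_j^{-1}|\tilde E_j^\top P\zeta|^2+\lambda_j|w_j|^2$. Hence (5) and (3) give
$$\dot V+\lambda_0V\le\sum_{j=0}^m\lambda_j\big(|w_j|^2-|Z_jx|^2\big)\le\lambda_0 .$$
Thus $(V-1)\exp\int\lambda_0$ is nonincreasing. Finally, $x^\top\Xi x\le V$. ∎

### 3.2 Secondary controller synthesis

For symmetric $X,Y\in\mathbb R^{n\times n}$, let

$$\begin{aligned}
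\mathcal R(X,\lambda)&=\mathrm{He}(AX)+\lambda_0X+\sum_{j=0}^m\big(\lambda_j^{-1}E_jE_j^\top+\lambda_jXZ_j^\top Z_jX\big),\\
\mathcal S(Y,\lambda)&=\mathrm{He}(YA)+\lambda_0Y+\sum_{j=0}^m\big(\lambda_j^{-1}YE_jE_j^\top Y+\lambda_jZ_j^\top Z_j\big).
\end{aligned}$$

Let $\mathcal K$ be the convex set of pairs $(X,Y)$ satisfying

$$\begin{bmatrix}X&I\\I&Y\end{bmatrix}\succeq0,\qquad\Xi^{1/2}X\Xi^{1/2}\preceq I. \tag{6}$$

Equivalently, $X\succ0$ and $\Xi\preceq X^{-1}\preceq Y$. Let $\mathcal K^\circ$ be the open convex set on which both inequalities in (6) are strict. For $0<c<1$, the *rescaling* $(X,Y)\mapsto(cX,c^{-2}Y)$ maps $\mathcal K$ into $\mathcal K^\circ$. For $c$ close to $1$, it preserves the strict inequalities considered below.

Starting from $\mathcal M_0=\ker B^\top$ and $\mathcal N_0=\ker C$, define

$$\begin{aligned}
\mathcal M_{k+1}&=\Big\{p\in\mathcal M_k:\ A^\top p\in\mathcal M_k+\mathrm{im}\,\Xi+\textstyle\sum_{j=0}^m\mathrm{im}\,Z_j^\top\Big\},\\
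\mathcal N_{k+1}&=\Big\{x\in\mathcal N_k:\ Ax\in\mathcal N_k+\textstyle\sum_{j=0}^m\mathrm{im}\,E_j\Big\}.
\end{aligned}$$

These decreasing sequences reach their limits $\mathcal M$ and $\mathcal N$ in at most $n$ steps. Let the columns of $U_1$ and $U_2$ be orthonormal bases of $\mathcal M$ and $\mathcal N$, respectively. We can now state the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that, for $i=1,\dots,N$, there are weights $\theta_i>0$ with sum one, multipliers $\lambda^{(i)}$ and pairs $(X_i,Y_i)\in\mathcal K$ such that

$$U_1^\top X_iU_1\ \text{ and }\ U_2^\top Y_iU_2\ \text{ do not depend on }i, \tag{7}$$

$$\sum_{i=1}^N\theta_i\,U_1^\top\mathcal R(X_i,\lambda^{(i)})U_1\prec0, \tag{8}$$

$$\sum_{i=1}^N\theta_i\,U_2^\top\mathcal S(Y_i,\lambda^{(i)})U_2\prec0. \tag{9}$$

Then, for every sufficiently small $T>0$, there is a $T$-periodic controller (2) of order $n$ that has a certificate, and hence solves Problem (II). If all $\lambda^{(i)}_0$ equal $\alpha$, the certificate has $\lambda_0\equiv\alpha$. If $N=1$, the controller and the certificate can be taken constant.

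Conversely, suppose there are controllers of any order with certificates of arbitrarily small period, such that $P,P^{-1},\lambda_j,\lambda_j^{-1}$ are uniformly bounded and the first inequality in (5) holds with a uniform margin. Then the conditions above are feasible for some $N$.

**Remark 1.** In the coordinates (3), conditions (21) and (22) of [1] require $\mathcal R(X,\lambda)+(\alpha_1-\alpha_2)X$ and $\mathcal S(Y,\lambda)+(\alpha_1-\alpha_2)Y$ to be negative definite on $\ker B^\top$ and $\ker C$, respectively. Here $\lambda=(\alpha_2,2\alpha_3)$ and $\alpha_1>\alpha_2$. We read these conditions as they result from the derivation in [1], with the $(\phi,\phi)$ block of the sector form equal to $2\mathcal V$. Conditions (23) and (24) of [1] imply (6). The hypothesis of [1, Theorem 1] therefore implies ours with $N=1$. For $N\ge2$, no single mode has to satisfy both inequalities.

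The proof uses the next lemma. Its elimination step follows [14, 15]. The passage to $\mathcal M$ and $\mathcal N$ adapts an idea from singular $H_\infty$ control [16] so as to preserve the safety constraint.

**Lemma 2.** Fix a continuous $T$-periodic multiplier $\lambda$. Some controller (2) has a certificate $(P,\lambda)$ if and only if there are $C^1$, $T$-periodic $X,Y$ with $(X(t),Y(t))\in\mathcal K$ and

$$U_1^\top\big(\mathcal R(X,\lambda)-\dot X\big)U_1\prec0,\qquad U_2^\top\big(\mathcal S(Y,\lambda)+\dot Y\big)U_2\prec0 \tag{10}$$

for all $t$. In that case order $n$ suffices. Constant $X,Y,\lambda$ give constant $K,P$.

**Proof.** For $P\succ0$, let $Y$ and $X$ be the upper left $n\times n$ blocks of $P$ and $P^{-1}$. We have
$$\ker\tilde B^\top P=\{P^{-1}(p,0):p\in\mathcal M_0\},\qquad\ker\tilde C=\{(x,0):x\in\mathcal N_0\}.$$
The $x$-component of $P^{-1}(p,0)$ is $Xp$, and $P^{-1}\dot PP^{-1}=-\frac{d}{dt}P^{-1}$. Therefore

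$$\zeta^\top\Omega\zeta=\begin{cases}p^\top(\mathcal R(X,\lambda)-\dot X)p,&\zeta=P^{-1}(p,0),\\ x^\top(\mathcal S(Y,\lambda)+\dot Y)x,&\zeta=(x,0).\end{cases} \tag{11}$$

Moreover, $\min_{x_2}\zeta^\top P\zeta=x^\top X^{-1}x$. Hence (5) implies (10) and $\Xi\preceq X^{-1}\preceq Y$, which proves necessity.

For sufficiency, rescale so that $(X,Y)\in\mathcal K^\circ$. We first extend (10) to $\mathcal M_0$ and $\mathcal N_0$. Suppose $\mathcal R(X,\lambda)-\dot X$ is negative definite on $\mathcal M_{k+1}$ for all $t$. Let $\Pi$ be the orthogonal projector with kernel $\mathcal M_k+\mathrm{im}\,\Xi+\sum_j\mathrm{im}\,Z_j^\top$. For constants $\kappa,\rho$, put
$$X'=X-\kappa\,\mathrm{He}(A\Pi)+\rho\Pi .$$
For $p\in\mathcal M_k$ we have $X'p=Xp-\kappa\Pi A^\top p$. Since $\Pi p=0$ and $Z_j\Pi=0$,
$$p^\top\big(\mathcal R(X',\lambda)-\dot X'\big)p=p^\top\big(\mathcal R(X,\lambda)-\dot X\big)p-2\kappa|\Pi A^\top p|^2 .$$
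Within $\mathcal M_k$, the vector $\Pi A^\top p$ vanishes exactly on $\mathcal M_{k+1}$. By Lemma 1(a), a large $\kappa$ makes this form negative definite on $\mathcal M_k$, whatever $\rho$ is.

The quadratic forms of $X'$ and $X$ agree on $\ker\Pi$, so a large $\rho$ then gives $X'\succ Y^{-1}$. Also $\Xi^{1/2}X'\Xi^{1/2}=\Xi^{1/2}X\Xi^{1/2}$. Thus $(X',Y)\in\mathcal K^\circ$, and descending induction on $k$ reaches $\mathcal M_0$.

For $Y$, use $Y'=Y-\kappa\,\mathrm{He}(\Pi A)+\rho\Pi$ with $\ker\Pi=\mathcal N_k+\sum_j\mathrm{im}\,E_j$. The form on $\mathcal N_k$ decreases by $2\kappa|\Pi Ax|^2$, and the same argument reaches $\mathcal N_0$.

With the modified $X,Y$, set
$$D=Y-X^{-1}\succ0,\qquad P=\begin{bmatrix}Y&-D\\-D&D\end{bmatrix}.$$
Then $\zeta^\top P\zeta=x^\top X^{-1}x+(x-x_2)^\top D(x-x_2)$. Hence $P\succ0$, $P\succeq\mathrm{diag}(\Xi,0)$, and the upper left block of $P^{-1}$ is $X$. By (11) and Lemma 1(b), the first inequality in (5) is solvable for $K$ at each $t$. Lemma 1(d) gives a periodic solution. If the data are constant, one constant solution suffices. ∎

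**Proof of Theorem 1.** We interpolate the modes, add a small correction whose derivative cancels the deviation from the average, and apply Lemma 2. The converse is proved last.

Rescale all pairs by the same $c$, so that they lie in $\mathcal K^\circ$ and (7)–(9) still hold. Choose smooth $1$-periodic functions $\chi_i\ge0$ with sum one, such that $\chi_i=1$ on an interval of length $(1-\varepsilon)\theta_i$ in each period. Put
$$(\hat X,\hat Y,\hat\lambda)(s)=\sum_i\chi_i(s)\,(X_i,Y_i,\lambda^{(i)}),$$
$$R(s)=U_1^\top\mathcal R(\hat X,\hat\lambda)U_1,\qquad S(s)=U_2^\top\mathcal S(\hat Y,\hat\lambda)U_2 .$$
The functions $R,S$ are bounded independently of $\varepsilon$. Their means $\bar R,\bar S$ thus differ from the left-hand sides of (8) and (9) by $O(\varepsilon)$. Fix $\varepsilon$ so that $\bar R\prec0$ and $\bar S\prec0$.

Let $\lambda(t)=\hat\lambda(t/T)$ and

$$\begin{aligned}
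X(t)&=\hat X(t/T)+T\,U_1\Big(\int_0^{t/T}(R(s)-\bar R)\,ds\Big)U_1^\top,\\
Y(t)&=\hat Y(t/T)-T\,U_2\Big(\int_0^{t/T}(S(s)-\bar S)\,ds\Big)U_2^\top.
\end{aligned} \tag{12}$$

These functions are $T$-periodic, and the corrections are $O(T)$ uniformly in $t$. The pairs $(\hat X,\hat Y)$ range over a compact subset of $\mathcal K^\circ$, so $(X,Y)\in\mathcal K$ for small $T$.

By (7), $U_1^\top\hat XU_1$ and $U_2^\top\hat YU_2$ are constant. Consequently,
$$U_1^\top\dot XU_1=R(t/T)-\bar R,\qquad U_2^\top\dot YU_2=\bar S-S(t/T).$$
The left-hand sides of (10) are therefore $\bar R+O(T)$ and $\bar S+O(T)$, and Lemma 2 applies for small $T$. If all $\lambda_0^{(i)}$ equal $\alpha$, then $\lambda_0\equiv\alpha$. If $N=1$, all the functions are constant.

For the converse, (11) gives uniformly bounded solutions of (10) with a uniform margin. Thus $U_1^\top\dot XU_1$ is uniformly bounded below and $U_2^\top\dot YU_2$ is uniformly bounded above. By periodicity, $U_1^\top XU_1$ and $U_2^\top YU_2$ vary by $O(T)$. Averaging (10) shows that the means of $U_1^\top\mathcal RU_1$ and $U_2^\top\mathcal SU_2$ are uniformly negative definite.

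Rescale with a $c$ close to $1$ and independent of $T$. This keeps a uniform margin for the means and creates one in (6). Next freeze the blocks $U_1^\top XU_1$ and $U_2^\top YU_2$ at their values at $t=0$. This changes $X,Y$ by $O(T)$, which the margins absorb for small $T$. Replacing the means by sufficiently fine Riemann sums gives (7)–(9). ∎

**Steps for controller synthesis.**

1. Choose the weights and multipliers. By Schur complements, (6)–(9) are then LMIs and linear equations in the $X_i,Y_i$.
2. Form (12) with $T$ small enough for (6) and (10) to hold.
3. Construct $P(t)$ as in Lemma 2 and solve (5), which is an LMI in $K(t)$.

### 3.3 Optimization perspectives

Like [1, Theorem 1], Theorem 1 requires a non-convex search over multipliers. We now identify systems for which the search over $\lambda_1,\dots,\lambda_m$ can be made convex without loss. Let $E=[E_1\ \cdots\ E_m]$ and $Z=[Z_1^\top\ \cdots\ Z_m^\top]^\top$.

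**Assumption 3.** There are matrices $B_0,C_0$ with

$$U_1^\top B_0=0,\qquad ZB_0=I,\qquad C_0U_2=0,\qquad C_0E=I, \tag{13}$$

for which at least one of the following holds:

(a) $\Xi B_0=0$ and $Z_0B_0=0$;

(b) $C_0E_0=0$, $ZU_2=0$ and $(I-B_0Z)^\top\Xi(I-B_0Z)\preceq\Xi$.

**Remark 2.** Equations (13) are solvable if $ZB$ has full row rank and $CE$ has full column rank. In case (a), the arguments of the nonlinearities can be moved in directions that affect neither the safety constraint nor the attack bound. Case (b) allows $\Xi\succ0$.

Higher relative degrees are also covered. Let $m=1$, and let $u_s,y_s,w_1,Z_1x$ be scalar. Then (a) holds if, in (3):

- the relative degree $d$ from $u_s$ to $Z_1x$ is smaller than those from $u_s$ to $\Xi x$ and $Z_0x$;
- the relative degree $d'$ from $w_1$ to $y_s$ is finite and at most that from $w_0$ to $y_s$.

Indeed, the recursions show that $A^{d-1}B$ is orthogonal to $\mathcal M$ and that $CA^{d'-1}$ annihilates $\mathcal N$. Multiples of these serve as $B_0$ and $C_0$.

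**Theorem 2.** Let Assumptions 1–3 hold and fix $\alpha>0$. The following statements are equivalent.

(i) There are $(X,Y)\in\mathcal K$ and multipliers $\mu,\nu$ with $\mu_0=\nu_0=\alpha$ such that

$$U_1^\top\mathcal R(X,\mu)U_1\prec0,\qquad U_2^\top\mathcal S(Y,\nu)U_2\prec0,\qquad\mu_j\le\nu_j\quad(j\ge1). \tag{14}$$

(ii) A controller (2) of some order and period has a certificate with $\lambda_0\equiv\alpha$.

When they hold, order $n$ and two modes suffice. If $m=1$, they are also equivalent to the following.

(iii) There are a possibly nonlinear controller $(\dot x_2,u_s)=k(t,x_2,y_s)$ of finite order and a periodic $C^1$ matrix $P\succ0$ with $P\succeq\mathrm{diag}(\Xi,0)$, such that $V=\zeta^\top P\zeta$ satisfies

$$\dot V+\alpha V-\alpha\big(|w_0|^2-|Z_0x|^2\big)<0 \tag{15}$$

for all $t$ and all nonzero $(\zeta,w_0,w_1)$ with $|w_1|\le|Z_1x|$.

With $\sigma_j=1/\mu_j$, the last constraint in (14) reads $\left[\begin{smallmatrix}\sigma_j&1\\1&\nu_j\end{smallmatrix}\right]\succeq0$. By Schur complements, (i) is therefore an LMI problem jointly in $X,Y,\sigma_j,\nu_j$, and only $\alpha$ remains to be searched. The conditions of [1] impose the non-convex equality $\mu=\nu$.

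**Proof.** *(ii) implies (i).* Average (10) over a period, and denote means by bars. For fixed $p$ and $x$, and with $\lambda_0=\alpha$, the function $p^\top\mathcal Rp$ is jointly convex in $X$ and the $1/\lambda_j$. Likewise $x^\top\mathcal Sx$ is jointly convex in $Y$ and the $\lambda_j$. Jensen's inequality gives (14) for $(\bar X,\bar Y)\in\mathcal K$, with $\mu_j$ the harmonic mean and $\nu_j$ the arithmetic mean of $\lambda_j$.

*(i) implies (ii).* Rescale so that $(X,Y)\in\mathcal K^\circ$. Then
$$c(p,x)=p^\top Xp+2p^\top x+x^\top Yx$$
is positive definite. We construct two modes with weights $\theta_1=1-\theta$ and $\theta_2=\theta$. For scalars $b_{ij},d_{ij}$ to be chosen, let
$$J_i=I+B_0\big(\mathrm{diag}_j(b_{ij}I)-I\big)Z,\qquad L_i=I+E\big(\mathrm{diag}_j(d_{ij}I)-I\big)C_0 .$$
By (13), for $j\ge1$,
$$U_1^\top J_i=U_1^\top,\qquad Z_jJ_i=b_{ij}Z_j,\qquad L_iU_2=U_2,\qquad L_iE_j=d_{ij}E_j .$$
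Define
$$X_i=J_iXJ_i^\top+\kappa B_0B_0^\top,\qquad Y_i=L_i^\top YL_i+\rho(I-U_2U_2^\top).$$
Then $X_iU_1=J_iXU_1$ and $Y_iU_2=L_i^\top YU_2$. Hence (7) holds, and the left-hand sides of (8) and (9) do not depend on $\kappa,\rho$.

*Case (a).* Take $\lambda^{(1)}=\nu$ and define $\lambda^{(2)}$ by $\sum_i\theta_i/\lambda^{(i)}_j=1/\mu_j$. Then $\lambda^{(2)}_0=\alpha$, and $\mu_j\le\nu_j$ gives $0<\lambda^{(2)}_j\le\mu_j$. Choose $b_{ij}=\mu_j/\lambda^{(i)}_j$, $d_{1j}=1$ and $d_{2j}=0$. We have
$$\sum_i\theta_iJ_i=I,\qquad\sum_i\theta_i\lambda^{(i)}_jb_{ij}^2=\mu_j,\qquad Z_0J_i=Z_0 .$$
So the left-hand side of (8) equals $U_1^\top\mathcal R(X,\mu)U_1$ for every $\theta\in(0,1)$.

In (9), mode 1 contributes $(1-\theta)U_2^\top\mathcal S(Y,\nu)U_2$. In mode 2, the terms containing $1/\lambda^{(2)}_j$ with $j\ge1$ vanish, because $L_2E_j=0$. Its other terms stay bounded as $\theta\to0$. Fix $\theta$ small enough for (9) to hold.

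Since $\Xi B_0=0$, we have $\Xi^{1/2}X_i\Xi^{1/2}=\Xi^{1/2}X\Xi^{1/2}\prec I$. On the subspace where $B_0^\top p=0$ and $x\in\mathcal N$, the form $p^\top X_ip+2p^\top x+x^\top Y_ix$ equals $c(p,x)$. By Lemma 1(a), it is positive definite for large $\kappa=\rho$. Thus $(X_i,Y_i)\in\mathcal K$.

*Case (b).* Take $\lambda^{(1)}=\mu$ and define $\lambda^{(2)}$ by $\sum_i\theta_i\lambda^{(i)}_j=\nu_j$. Then $\lambda_0^{(2)}=\alpha$ and $\lambda^{(2)}_j\ge\nu_j$. Choose $d_{ij}=\lambda^{(i)}_j/\nu_j$, $b_{1j}=1$ and $b_{2j}=0$. Now
$$\sum_i\theta_iL_i=I,\qquad\sum_i\theta_id_{ij}^2/\lambda^{(i)}_j=1/\nu_j,\qquad L_iE_0=E_0 .$$
So the left-hand side of (9) equals $U_2^\top\mathcal S(Y,\nu)U_2$. Since $ZJ_2=0$, the matrix $U_1^\top\mathcal R(X_2,\lambda^{(2)})U_1$ stays bounded as $\theta\to0$. Fix $\theta$ small enough for (8) to hold.

From $J_i^\top\Xi J_i\preceq\Xi\prec X^{-1}$ we get $\Xi^{1/2}X_i\Xi^{1/2}\prec I$ for small $\kappa>0$. For $x\in\mathcal N$ we have $J_ix=L_ix=x$, so
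$$p^\top X_ip+2p^\top x+x^\top Y_ix=c(J_i^\top p,x)+\kappa|B_0^\top p|^2 .$$
This is positive for $(p,x)\ne0$, because $B_0^\top p=0$ implies $J_i^\top p=p$. By Lemma 1(a), a large $\rho$ gives $(X_i,Y_i)\in\mathcal K$.

In both cases Theorem 1 yields (ii), with order $n$.

*(ii) and (iii) are equivalent for $m=1$.* The calculation in Proposition 1, with the strictness of (5), shows that (ii) implies (iii).

For the reverse implication, fix $t$ and write $\xi=(\zeta,w_0,w_1)$. The left-hand side of (15) is
$$f(\xi)+2\zeta^\top P\tilde B\,k(t,\tilde C\zeta)$$
for a quadratic form $f$. Let $g(\xi)=|Z_1x|^2-|w_1|^2$, and define
$$\mathcal L_1=\{\xi:\tilde B^\top P\zeta=0\},\qquad\mathcal L_2=\{\xi:\tilde C\zeta=0\}.$$
We claim that $f(\xi_1)+f(\xi_2)<0$ for every nonzero $(\xi_1,\xi_2)\in\mathcal L_1\times\mathcal L_2$ with $g(\xi_1)+g(\xi_2)\ge0$.

If both $g(\xi_i)\ge0$, this follows from (15) at $\xi_1$ and the average of (15) at $\pm\xi_2$, omitting any zero vector. Otherwise $g(\xi_1)\ne g(\xi_2)$. By continuity there is $\varphi\in(0,\pi/2)$ with
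$$g(\xi_1\cos\varphi+\xi_2\sin\varphi)=g(\xi_1\sin\varphi-\xi_2\cos\varphi).$$
These two numbers sum to $g(\xi_1)+g(\xi_2)$, so both are nonnegative. The points $\xi_1+\xi_2\tan\varphi$ and $\xi_1-\xi_2\cot\varphi$ therefore satisfy $g\ge0$. They are not both zero, and they give the same value of $k$. Add the left-hand sides of (15) at these points with weights $\cos^2\varphi$ and $\sin^2\varphi$. The terms containing $k$ cancel, leaving $f(\xi_1)+f(\xi_2)<0$, as claimed.

Lemma 1(c) now gives one $\lambda_1>0$ such that $f+\lambda_1g$ is negative definite on both $\mathcal L_1$ and $\mathcal L_2$. These subspaces have continuous periodic bases, by the formulas in the proof of Lemma 2. So $\lambda_1$ can be chosen smooth and periodic by Lemma 1(d). Maximizing $f+\lambda_1g$ over $w_0,w_1$ gives $\zeta^\top\Omega\zeta$ with $\lambda_0=\alpha$. Parts (b) and (d) of Lemma 1 then give (ii). ∎

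The rotation in the last step is borrowed from the rank-one decomposition of Sturm and Zhang [17]. For state feedback with a constant Lyapunov matrix, the equivalence of nonlinear and linear quadratic stabilization is due to Rotea and Khargonekar [18].

## 4 Numerical case study

Consider the system with state $x=(\eta,y)$ and secured measurement $y_s=y$,

$$\dot\eta=\eta+y,\qquad\dot y=-4\eta-3y+\phi(x)+a+u_s, \tag{16}$$

where $|a|\le1$ and $\phi^2\le q^2\eta^2+r^2y^2$, with $r\ge1$ and $0\le q\le1/5$. The nominal loop has a double pole at $-1$. Assumption 1 holds for $\phi_1=(0,\phi)$, with $G_1=\mathrm{diag}(0,1)$, $H_1=\mathcal V_1=I$ and $S_{21}=-S_{11}=\mathrm{diag}(q,r)$.

We may take $E_0=E_1=B=C^\top=(0,1)$, $Z_0=0$ and $Z_1=\mathrm{diag}(q,r)$. Then $U_1=U_2=(1,0)$, and the projections of $\mathcal R$ and $\mathcal S$ are the scalars

$$\begin{aligned}
R&=(2+\lambda_0)X_{11}+2X_{12}+\lambda_1(q^2X_{11}^2+r^2X_{12}^2),\\
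S&=(2+\lambda_0)Y_{11}-8Y_{12}+(\lambda_0^{-1}+\lambda_1^{-1})Y_{12}^2+\lambda_1q^2 .
\end{aligned}$$

**Two modes keep a fixed disc safe for every $r$.** Let $\Xi=I/36$, so that the safe set is the disc of radius $6$. Take $\theta_1=\theta_2=1/2$ and

$$\lambda^{(1)}=\Big(2,\frac1{27r^2}\Big),\qquad X_1=\begin{bmatrix}2/3&-3\\-3&30\end{bmatrix},\qquad Y_1=\begin{bmatrix}3&0\\0&43\end{bmatrix},$$

$$\lambda^{(2)}=(2,16),\qquad X_2=\begin{bmatrix}2/3&0\\0&30\end{bmatrix},\qquad Y_2=\begin{bmatrix}3&8\\8&43\end{bmatrix}.$$

One checks that $X_1\succ Y_1^{-1}$, $Y_2\succ X_2^{-1}$ and $\mathrm{Tr}\,X_i<36$. Thus (6) holds, and (7) is evident. Apart from the terms in $q$, the values of $(R,S)$ are $(-3,12)$ in mode 1 and $(8/3,-16)$ in mode 2. Since $q^2(\lambda_1^{(1)}+\lambda_1^{(2)})\le17/25$,
$$R_1+R_2\le-\tfrac13+\tfrac{68}{225}<0,\qquad S_1+S_2\le-4+\tfrac{17}{25}<0 .$$
Theorem 1 applies, although each mode violates one of the two inequalities. Intuitively, mode 1 uses $y$ to steer $\eta$, and mode 2 keeps $y$ small so that $\eta$ can be estimated.

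**The conditions of [1] fail for $r\ge2$, for every safe set.** With one mode, $R<0$ implies $2X_{11}<1/(\lambda_1r^2)$, and $S<0$ implies $2Y_{11}<16\lambda_1$. Since (6) gives $X_{11}Y_{11}\ge1$, we need $r<2$.

**Every LTI controller fails for $r>4$.** We use the conformal mapping argument of [19]. Suppose a controller with transfer function $\hat K$, started at rest, keeps $x$ bounded for $a=0$, all small $x(0)$ and all $\phi=ky$ with $|k|\le r$. The Laplace transform of $x$ is
$$\frac1{\Delta_k}\begin{bmatrix}s+3-\hat K-k&1\\-4&s-1\end{bmatrix}x(0),\qquad\Delta_k=(s-1)(s+3-\hat K-k)+4 .$$
All four entries multiplying $x(0)$ must be analytic for $\mathrm{Re}\,s>0$.

The identity $(s-1)\frac{s+3-\hat K}{\Delta_0}+\frac4{\Delta_0}=1$ then shows that $h=(s-1)/\Delta_0$ has $h(1)=0$ and $h'(1)=1/4$. Since $(s-1)/\Delta_k=h/(1-kh)$, the function $rh$ omits $(-\infty,-1]\cup[1,\infty)$ on $\mathrm{Re}\,s>0$. The map $\psi(z)=2z/(1+z^2)$ takes the unit disc conformally onto the complement of these rays. The Schwarz lemma, applied to $\psi^{-1}\big(rh(\frac{1+z}{1-z})\big)$, gives $r/4\le1$.

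**Theorem 2 approaches the limit of causal control.** Let $q=0$, and let the safe set be $|\eta|\le\gamma$. With $Z_1=[0\ \ r]$, case (a) of Assumption 3 holds. For any $\gamma>1/4$, choose $Y_{11}\in(\gamma^{-2},16)$ and then $\alpha$ with $(2+\alpha)Y_{11}<16\alpha$. Set
$$X_{11}=\gamma^2,\qquad X_{12}=-(2+\alpha)\gamma^2,\qquad Y_{12}=4\alpha .$$
Then (14) holds for small $\mu_1$ and large $\nu_1$, and (6) holds for large $X_{22},Y_{22}$. Safety is thus achievable for every $r$.

No causal controller achieves $\gamma<1/4$ from a neighbourhood of the origin. To see this, let $\phi=0$ and consider the solution from $x(0)=0$ with $a=0$. The initial states $(\pm\delta,0)$ with attacks $\pm4\delta e^t$ shift this solution by $(\pm\delta e^t,0)$ and leave $y_s$ unchanged. These attacks are admissible until $\delta e^t=1/4$. At that time one of the two solutions has $|\eta|\ge1/4$.

**Condition (13) alone is not enough for Theorem 2.** Let $q=0$, $r\ge4$, $\alpha=2$ and $\Xi=I/4$. Then (13) is solvable with $Z_1=[0\ \ r]$. Statement (i) holds with
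$$X=\begin{bmatrix}1/3&-3/4\\-3/4&7/2\end{bmatrix},\qquad Y_{11}=6,\qquad Y_{12}=8,\qquad\nu_1=16,$$
for large $Y_{22}$ and small $\mu_1$.

Now consider any pair in $\mathcal K$ and any multiplier with $\lambda_0=2$. We have $X\succeq\mathrm{diag}(1/Y_{11},0)$ and $X_{22}\le4$.

- If $\lambda_1\ge1/r$, then $R\ge4/Y_{11}-1/r$ and $S\ge4Y_{11}-32$.
- If $\lambda_1<1/r$, then $S\ge4Y_{11}-16/r$, and testing the lower bound for $X$ on the vector $(2,\frac12)$ gives $R\ge4/Y_{11}-1$.

Since $4/Y_{11}+4Y_{11}/25\ge8/5$, both cases give $R+S/25>0$. But (10) requires both $R$ and $S$ to have negative means. Hence (ii) fails.

**Remark 3.** As in [1], the controllers may have high gain. They may also vary quickly, and the certified neighbourhood of initial states may be thin. Input bounds, sensor noise and a prescribed initial set are not part of Problem (II), and we make no claim about them.

## 5 Conclusions

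With a periodic secondary controller, the synthesis inequalities of [1] need only hold on average over matching modes. This can secure a fixed safe set for systems that no LTI controller keeps bounded. Under Assumption 3, and for a fixed constant attack multiplier, the existence of a certified periodic controller is decided exactly by one LMI problem. The necessity statements in Theorems 1 and 2 concern quadratic certificates, not arbitrary invariant sets. Exact finite-dimensional conditions for all periods, without Assumption 3 or with a time-varying attack multiplier, remain open.
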